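# A Short Proof of the Positive Definiteness Criterion for Multinomial Logistic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Bu, Majumdar and Yang that characterizes the designs with a positive definite Fisher information matrix under a multinomial logistic model. We give a short, self-contained proof for all four kinds of logits and all three odds assumptions. A sum of squares and the chain rule reduce the problem to one symmetric system of linear equations, from which the conditions of the theorem can be read off. No matrix is inverted, factorized, or row reduced. We also obtain the rank of the information matrix, and correct an auxiliary formula that was proposed for checking the conditions.

## 1 Introduction

Many experiments record an outcome with several categories, such as the degree of recovery of a patient or the stage of development reached by an insect. Changing the experimental setting is often costly, so the experimenter needs to know which sets of settings keep the Fisher information matrix nonsingular. For a binary logistic model, there must be at least as many settings as parameters. With three or more categories, fewer may suffice.

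Yang, Tong and Mandal (2017) settled this question for cumulative link models with proportional odds, by studying the coefficients of the determinant of the information matrix. Bu, Majumdar and Yang (2020, Theorem 3.3) settled it for twelve multinomial logistic models. These combine baseline-category, cumulative, adjacent-categories, or continuation-ratio logits with proportional odds (*po*), non-proportional odds (*npo*), or partial proportional odds (*ppo*). Their proof inverts the Jacobian of the logits, factors the information matrix as $\mathbf H\mathbf U\mathbf H^T$, factors $\mathbf U$ in turn to show that it is positive definite, and finds the rank of $\mathbf H$ by basis extension and row reduction. Wang, Tong and Yang (2025, Theorem 4.3) extended the factorization and the criterion on the row rank of $\mathbf H$ to a broader family of links, again starting from an explicit Jacobian.

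Our purpose is to prove Theorem 3.3 of Bu et al. (2020), their main result on positive definiteness, in full and without these calculations. The probabilities and the linear predictors are differentiable functions of each other. Hence a direction in the parameter space carries no information exactly when it leaves every linear predictor unchanged. After one change of sign, this says that $J$ vectors are equal, and the theorem follows.

The ingredients are classical. Singular information was related to lack of identifiability by Rothenberg (1971), and to the rank of a derivative matrix by Catchpole and Morgan (1997). Working with more convenient quantities that determine the model is the idea of an exhaustive summary (see Cole, Morgan and Titterington, 2010). Dolgikh and Potanin (2026) recently used directional derivatives of probabilities to prove positive definiteness for sequential probit models. The connection between intersections of subspaces and block matrices is also known (Tian, 2002). What we contribute is a short route from these ideas to the full theorem. Our proofs assume no result from the cited papers.

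In Section 2 we describe the model and write its information as a sum of squares; in Section 3 we give the null space and the criterion for positive definiteness; in Section 4 we treat the rank; and in Section 5 we compare the proofs. All proofs are in the Supplementary Materials at the end of this paper. Numbered references to Bu et al. (2020) follow the arXiv version.

## 2 The Model and Its Fisher Information Matrix

Let $\mathbf x_1,\ldots,\mathbf x_m\in\mathbb R^d$ be distinct experimental settings, with $n_i>0$ units assigned to $\mathbf x_i$. The units respond independently in one of $J\ge2$ categories. A unit at $\mathbf x_i$ falls into category $j$ with probability $\pi_{ij}$. As in Bu et al. (2020), all $\pi_{ij}$ are assumed positive at the parameter value under consideration.

The linear predictors of a *ppo* model are
$$
\eta_{ij}=\mathbf h_j^T(\mathbf x_i)\boldsymbol\beta_j+\mathbf h_c^T(\mathbf x_i)\boldsymbol\zeta,\qquad j=1,\ldots,J-1, \tag{1}
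$$
where the known functions $\mathbf h_j$ and $\mathbf h_c$ take values in $\mathbb R^{p_j}$ and $\mathbb R^{p_c}$. The parameter $\boldsymbol\theta=(\boldsymbol\beta_1^T,\ldots,\boldsymbol\beta_{J-1}^T,\boldsymbol\zeta^T)^T$ has length $p=p_1+\cdots+p_{J-1}+p_c$. We obtain *po* models by taking $\mathbf h_j\equiv1$, and *npo* models by taking $p_c=0$. A matrix with no columns is understood to have full column rank and column space $\{\mathbf 0\}$.

Write $t_{ij}=\pi_{i,j+1}+\cdots+\pi_{iJ}$, so that $t_{i0}=1$ and $t_{iJ}=0$. The middle column below defines the four logit models, for $j=1,\ldots,J-1$. The last column is an equivalent system, obtained by exponentiating and, where needed, multiplying consecutive ratios.

| Logit | Model | Solved form |
|---|---|---|
| Baseline-category | $\log(\pi_{ij}/\pi_{iJ})=\eta_{ij}$ | $\pi_{ij}/\pi_{iJ}=e^{\eta_{ij}}$ |
| Adjacent-categories | $\log(\pi_{ij}/\pi_{i,j+1})=\eta_{ij}$ | $\pi_{ij}/\pi_{iJ}=e^{\eta_{ij}+\cdots+\eta_{i,J-1}}$ |
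| Cumulative | $\log((1-t_{ij})/t_{ij})=\eta_{ij}$ | $t_{ij}=(1+e^{\eta_{ij}})^{-1}$ |
| Continuation-ratio | $\log(\pi_{ij}/t_{ij})=\eta_{ij}$ | $t_{ij}=\prod_{s=1}^j(1+e^{\eta_{is}})^{-1}$ |

The probabilities are recovered by normalizing in the first two rows, and from $\pi_{ij}=t_{i,j-1}-t_{ij}$ in the last two. Thus, with $\boldsymbol\pi_i=(\pi_{i1},\ldots,\pi_{iJ})^T$ and $\boldsymbol\eta_i=(\eta_{i1},\ldots,\eta_{i,J-1})^T$, the two columns give
$$
\boldsymbol\eta_i=\mathbf g(\boldsymbol\pi_i),\qquad \boldsymbol\pi_i=\boldsymbol\varphi(\boldsymbol\eta_i), \tag{2}
$$
where $\mathbf g$ is differentiable on $(0,\infty)^J$ and $\boldsymbol\varphi$ is differentiable on $\mathbb R^{J-1}$. By continuity, the coordinates of $\boldsymbol\varphi(\boldsymbol\eta_i)$ remain positive near the given $\boldsymbol\theta$, so (2) holds in a neighborhood of it. We use nothing else about the logits.

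The Fisher information matrix $\mathbf F$ is the covariance matrix of the score. For $\mathbf v\in\mathbb R^p$, let $\partial_{\mathbf v}$ denote the derivative with respect to $\boldsymbol\theta$ in the direction $\mathbf v$. We need only the following standard identity.

**Lemma 2.1.** *For every $\mathbf v\in\mathbb R^p$,*
$$
\mathbf v^T\mathbf F\mathbf v=\sum_{i=1}^m\sum_{j=1}^J\frac{n_i}{\pi_{ij}}\,(\partial_{\mathbf v}\pi_{ij})^2. \tag{3}
$$

## 3 Positive Definiteness of the Fisher Information Matrix

From now on the index $k$ runs over the $J$ labels $1,\ldots,J-1,c$. Let $\mathbf H_k=(\mathbf h_k(\mathbf x_1),\ldots,\mathbf h_k(\mathbf x_m))$, a $p_k\times m$ matrix, and let $\mathcal M_k\subseteq\mathbb R^m$ be the column space of $\mathbf H_k^T$. We write a direction as
$$
\mathbf v=(\mathbf b_1^T,\ldots,\mathbf b_{J-1}^T,-\mathbf b_c^T)^T,\qquad \mathbf b_k\in\mathbb R^{p_k}.
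$$
With this minus sign, the common parameters play the same role as the category-specific ones.

**Lemma 3.1.** *We have $\mathbf v^T\mathbf F\mathbf v=0$ if and only if*
$$
\mathbf H_1^T\mathbf b_1=\cdots=\mathbf H_{J-1}^T\mathbf b_{J-1}=\mathbf H_c^T\mathbf b_c. \tag{4}
$$

The common value in (4) is either zero or a nonzero vector lying in every $\mathcal M_k$. These two possibilities account for the rank conditions and the intersection condition in the main theorem.

**Theorem 3.1** (Bu, Majumdar and Yang, 2020, Theorem 3.3). *Let $p_H=\dim\bigcap_{j=1}^{J-1}\mathcal M_j$. Under any of the twelve models, $\mathbf F$ is positive definite if and only if both of the following hold:*

*(i) $m\ge\max\{p_1,\ldots,p_{J-1},\,p_c+p_H\}$;*

*(ii) each of $\mathbf H_1,\ldots,\mathbf H_{J-1},\mathbf H_c$ has full row rank, and $\mathcal M_1\cap\cdots\cap\mathcal M_{J-1}\cap\mathcal M_c=\{\mathbf 0\}$.*

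*When $\mathbf H_1=\cdots=\mathbf H_{J-1}$, these conditions amount to $m\ge p_1+p_c$ and $\operatorname{rank}(\mathbf H_1^T,\mathbf H_c^T)=p_1+p_c$.*

The proof shows that (ii) implies (i), so $p_H$ need not be computed in order to check a design.

**Example 3.1.** Consider a main-effects model (Bu et al., 2020, Section S.14) in which the intercept and the first $r$ slopes depend on the category, while the other $d-r$ slopes do not. The rows of $(\mathbf H_1^T,\mathbf H_c^T)$ are $(1,\mathbf x_i^T)$. So $\mathbf F$ is positive definite exactly when the settings do not lie in an affine hyperplane of $\mathbb R^d$. Any $d+1$ affinely independent feasible settings suffice, although the number of parameters $p=d+1+(J-2)(r+1)$ exceeds $d+1$ whenever $J\ge3$. $\square$

## 4 Rank of the Fisher Information Matrix

This section is not needed for Theorem 3.1. It shows that system (4) also describes singular designs. Let
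$$
\mathbf H=\begin{pmatrix}\mathbf H_1&&\\&\ddots&\\&&\mathbf H_{J-1}\\ \mathbf H_c&\cdots&\mathbf H_c\end{pmatrix},
$$
so that (4) reads $\mathbf H^T\mathbf v=\mathbf 0$.

**Corollary 4.1.** *Under the setup of Section 2,*
$$
\operatorname{rank}\mathbf F=\operatorname{rank}\mathbf H=\sum_k\operatorname{rank}\mathbf H_k-\dim\bigcap_k\mathcal M_k. \tag{5}
$$

The second equality is the rank formula in Section S.5 of Bu et al. (2020); see also Tian (2002). It gives the dimension of the intersection in condition (ii) in terms of $J+1$ matrix ranks.

For that dimension, Appendix A.2 of Bu et al. (2020) proposes an inclusion–exclusion formula instead. For three subspaces, the proposed value is
$$
\sum_k\dim\mathcal M_k-\sum_{\{k,l\}}\dim(\mathcal M_k+\mathcal M_l)+\dim(\mathcal M_1+\mathcal M_2+\mathcal M_c), \tag{6}
$$
where the second sum is over unordered pairs of distinct labels. The next example shows that this formula can accept a singular design, so (5) should be used in its place. Their Theorem 3.3 does not depend on it.

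**Example 4.1.** Let $J=3$, $\mathbf h_1=(1,x_1)^T$, $\mathbf h_2=(1,x_2)^T$, and $\mathbf h_c=(x_3,x_4)^T$. Take the three settings $(1,0,0,1)$, $(0,1,0,1)$, and $(0,0,1,0)$. Then $\mathcal M_1,\mathcal M_2,\mathcal M_c$ are the planes in $\mathbb R^3$ spanned by $(1,1,1)^T$ together with the first, second, and third coordinate vector, respectively. Each $\mathbf H_k$ has full row rank, and condition (i) holds with $p_H=1$.

Any two of the planes span $\mathbb R^3$, so (6) equals $6-9+3=0$. However, their intersection is the line spanned by $(1,1,1)^T$, and (5) gives $\operatorname{rank}\mathbf F=5<6=p$. Indeed, adding a constant to both intercepts and subtracting it from both coordinates of $\boldsymbol\zeta$ changes no linear predictor. $\square$

## 5 Discussion

Each stage of the original proof is either removed or replaced by a shorter one.

| Stage in Bu et al. (2020) | Replacement |
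|---|---|
| Inverse Jacobian and multinomial second moments (Theorem 2.1) | Variance of the score of one unit |
| Factorization $\mathbf F=\mathbf H\mathbf U\mathbf H^T$ (Corollary 3.1, Theorem 3.1) | Not needed |
| Factorization and positive definiteness of $\mathbf U$ (Section S.4) | The chain rule applied to (2) |
| Basis extension and row reduction of $\mathbf H$ (Section S.5) | The common value in (4) |

The explicit matrices remain useful for computing optimal designs, which we have not considered here.

The argument also shows how far the criterion extends. By (3), the counts $n_i$ may be replaced by positive real weights, and settings of weight zero may simply be deleted. Since the logits enter only through (2), the same proof applies to any link with that property, including the cumulative probit and complementary log-log links.

## Supplementary Materials

### S.1 Proofs

**Proof of Lemma 2.1.** The quantity $\mathbf v^T\mathbf F\mathbf v$ is the variance of the derivative of the log-likelihood in the direction $\mathbf v$. This derivative is a sum of independent terms, one for each unit. For a unit at $\mathbf x_i$, the term equals $\partial_{\mathbf v}\pi_{ij}/\pi_{ij}$ when the response is $j$, which has probability $\pi_{ij}$. Its mean is $\sum_j\partial_{\mathbf v}\pi_{ij}=\partial_{\mathbf v}1=0$, so its variance is $\sum_j(\partial_{\mathbf v}\pi_{ij})^2/\pi_{ij}$. Summing over the units gives (3). $\square$

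**Proof of Lemma 3.1.** We have
$$
\mathbf v^T\mathbf F\mathbf v=0
\iff \partial_{\mathbf v}\boldsymbol\pi_i=\mathbf 0\ \text{ for all } i
\iff \partial_{\mathbf v}\boldsymbol\eta_i=\mathbf 0\ \text{ for all } i.
$$
The first equivalence holds because the weights in (3) are positive. The second holds because differentiating (2) gives both
$$
\partial_{\mathbf v}\boldsymbol\eta_i=\mathbf g'(\boldsymbol\pi_i)\,\partial_{\mathbf v}\boldsymbol\pi_i
\qquad\text{and}\qquad
\partial_{\mathbf v}\boldsymbol\pi_i=\boldsymbol\varphi'(\boldsymbol\eta_i)\,\partial_{\mathbf v}\boldsymbol\eta_i.
$$
By (1), $\partial_{\mathbf v}\eta_{ij}$ is the $i$th coordinate of $\mathbf H_j^T\mathbf b_j-\mathbf H_c^T\mathbf b_c$. These coordinates all vanish exactly when (4) holds. $\square$

**Proof of Theorem 3.1.** Since $\mathbf F$ is positive semi-definite, Lemma 3.1 shows that it is positive definite if and only if (4) has only the zero solution.

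Suppose (ii) holds. The common value in (4) lies in every $\mathcal M_k$, so it is $\mathbf 0$. Each $\mathbf H_k^T$ has independent columns, so every $\mathbf b_k=\mathbf 0$.

Suppose (ii) fails. If $\mathbf H_k^T\mathbf b_k=\mathbf 0$ for some $k$ and some $\mathbf b_k\ne\mathbf 0$, set the other blocks to zero. Otherwise there is a vector $\mathbf u\ne\mathbf 0$ in every $\mathcal M_k$, and we choose each $\mathbf b_k$ with $\mathbf H_k^T\mathbf b_k=\mathbf u$. Either way (4) has a nonzero solution. Thus $\mathbf F$ is positive definite if and only if (ii) holds.

Next, (ii) implies (i). Indeed, $p_j=\operatorname{rank}\mathbf H_j\le m$. Also, $\mathcal M_c$ and $\bigcap_{j=1}^{J-1}\mathcal M_j$ are subspaces of $\mathbb R^m$ of dimensions $p_c$ and $p_H$ that meet only in $\mathbf 0$, so $p_c+p_H\le m$.

Finally, let $\mathbf H_1=\cdots=\mathbf H_{J-1}$. Then (ii) says that $\mathbf H_1^T$ and $\mathbf H_c^T$ each have independent columns and that their column spaces meet only in $\mathbf 0$. Equivalently, $(\mathbf H_1^T,\mathbf H_c^T)$ has rank $p_1+p_c$, which forces $m\ge p_1+p_c$. $\square$

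**Proof of Corollary 4.1.** Let $\mathcal N$ be the space of all $\mathbf v$ satisfying (4). It is the null space of $\mathbf H^T$. By Lemma 3.1 and positive semi-definiteness, it is also the null space of $\mathbf F$. Hence both matrices have rank $p-\dim\mathcal N$.

Sending $\mathbf v$ to the common value in (4) maps $\mathcal N$ linearly onto $\bigcap_k\mathcal M_k$. The kernel of this map is the product of the null spaces of the $\mathbf H_k^T$. Therefore
$$
\dim\mathcal N=\sum_k(p_k-\operatorname{rank}\mathbf H_k)+\dim\bigcap_k\mathcal M_k,
$$
and subtracting from $p=\sum_kp_k$ gives (5). $\square$

## References

Bu, X., Majumdar, D. and Yang, J. (2020). D-optimal designs for multinomial logistic models. *Annals of Statistics* **48**, 983–1000. arXiv:1707.03063.

Catchpole, E. A. and Morgan, B. J. T. (1997). Detecting parameter redundancy. *Biometrika* **84**, 187–196.

Cole, D. J., Morgan, B. J. T. and Titterington, D. M. (2010). Determining the parametric structure of models. *Mathematical Biosciences* **228**, 16–30.

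Dolgikh, S. and Potanin, B. (2026). Identification and maximum likelihood estimation of sequential multivariate probit models and their extensions. arXiv:2612.27537.

Rothenberg, T. J. (1971). Identification in parametric models. *Econometrica* **39**, 577–591.

Tian, Y. (2002). The dimension of intersection of $k$ subspaces. *Missouri Journal of Mathematical Sciences* **14**, 92–95.

Wang, T., Tong, L. and Yang, J. (2025). Multinomial link models. arXiv:2312.16260, version of September 2025.

Yang, J., Tong, L. and Mandal, A. (2017). D-optimal designs with ordered categorical data. *Statistica Sinica* **27**, 1879–1902. arXiv:1502.05990.
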